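# The tail of Johansen's distribution and sequential monitoring of the cointegration rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Johansen's trace statistic when it is recomputed after every observation. The model is an $I(1)$ vector autoregression of fixed dimension, with a restricted constant and i.i.d. innovations having more than two moments. With $d$ common trends, the test imposes $N=d(d+1)$ restrictions. We show that the upper tail of its limiting null distribution is asymptotically a constant multiple of a chi-square tail with $3N/2$ degrees of freedom, and we express the constant as a finite-dimensional integral. We then find the asymptotic probability that the recursive statistic crosses any high nondecreasing boundary, over a finite or infinite horizon. This gives a Darling–Erdős theorem, an integral test, and a non-randomised open-ended monitoring scheme. The scheme has exact asymptotic size and detects a permanent increase in the rank with probability one. We also determine which iterated logarithm penalties select the rank with strong consistency. With a restricted linear trend, the same results hold with $(d+1)(3d+2)/2$ degrees of freedom.

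*Keywords:* cointegration, trace test, sequential monitoring, boundary crossing, law of the iterated logarithm.

## 1 Introduction

We consider the $p$-dimensional error correction model
$$
\Delta X_i=\Lambda(\beta'X_{i-1}+\rho)+\sum_{j=1}^{k-1}\Gamma_j\Delta X_{i-j}+\epsilon_i,\qquad i\ge1, \tag{1.1}
$$
where $\Lambda$ and $\beta$ have $r$ columns, so that there are $d=p-r$ common trends. Let $LR_n(r)$ be the trace statistic for the hypothesis of rank $r$, based on $n$ observations (Johansen, 1991, 1995). We ask how large $LR_n(r)$ becomes by chance when it is inspected at every $n$.

The question arises whenever cointegration is followed in real time. Anundsen (2015), for example, applies Johansen's test to expanding samples of housing data, and Wagner and Wied (2017) observe that such repeated testing leaves the size uncontrolled. Valid procedures based on weak convergence cover a horizon proportional to the initial sample (Wagner and Wied, 2017; Sakarya, Wagner and Wied, 2019; see also the subsample tests of Kvist and Vera-Valdés, 2026). In stationary regressions one can go further, and use standardised detectors with Darling–Erdős critical values (Horváth, Kokoszka and Steinebach, 2007). Trapani and Whitehouse (2020) seek such boundaries for cointegrating regressions. Lacking strong approximations for stochastic integrals, they randomise the detector. They leave for future work the reverse problem, in which cointegration appears during monitoring.

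We treat this reverse problem with the likelihood ratio statistic itself. The strong approximation turns out to be the easier part, since any polynomial rate suffices. The main difficulty is that high boundaries depend on the exact tail of the limiting distribution. That distribution has been simulated (MacKinnon, Haug and Michelis, 1999), fitted by gamma laws (Doornik, 1998) and approximated by saddlepoint methods (Larsson, 1999). Analytic formulae exist for scalar unit root statistics (Abadir, 1995). To our knowledge, the exact order of the tail in general dimension has not been found.

We prove that, for every $d\geq 1$, the limit $J_1$ of $LR_n(r)$ satisfies
$$
\frac{P(J_1>x)}{P(\chi^2_{3N/2}>x)}\to C_d\in(0,\infty)\quad\text{as }x\to\infty,\qquad N=d(d+1). \tag{1.2}
$$
In a regular model, $N$ restrictions would give $N$ degrees of freedom. The proof shows where the other $N/2$ come from. A large value of $J_1$ is produced by paths which look stationary in $f=\lceil d/2\rceil$ directions, and look like large smooth trends in the other $l=\lfloor d/2\rfloor$. Along such paths, $fl$ cointegrating coefficients and $f$ equilibrium levels are estimated superconsistently. Each coefficient adds two degrees of freedom and each level adds one, and $2fl+f=N/2$.

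From a technical viewpoint, we change measure to a mixture of alternatives. This idea is classical in sequential analysis (Robbins and Siegmund, 1970; Woodroofe, 1978; Lalley, 1983). That trending regressors count more heavily than stationary ones is also known, in the context of likelihood bounds (Ploberger and Phillips, 2003). The new step is the evaluation of the mixture over all drift matrices. Its mass escapes to matrices with two widely separated groups of singular values, where regular Laplace approximations fail.

Section 2 contains the assumptions and the main results. Section 3 covers rank selection and linear trends, Section 4 compares the theory with tabulated critical values, and Section 5 concludes. Lemmas and proofs are in Appendices A and B.

We write $c_0,c_1,\dots$ for positive constants which may change from line to line, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The relation $u\sim v$ means $u/v\to1$. A matrix is *stable* if all its eigenvalues have negative real part. Empty determinants equal one.

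## 2 Theory

### 2.1 Main assumptions

Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$ be the squared canonical correlations between $\Delta X_i$ and $(X_{i-1}',1)'$, $i\le n$, both corrected for the $k-1$ lagged differences. Then
$$LR_n(r)=-n\sum_{j>r}\ln(1-\widehat\lambda_j).$$

**Assumption 1.** *(i) The $\epsilon_i$ are i.i.d. with mean zero, positive definite variance $\Omega$, and $E\|\epsilon_1\|^{2+\delta}<\infty$ for some $\delta>0$. The initial values are fixed. (ii) $\Lambda$ and $\beta$ have rank $r$. The roots of the characteristic polynomial of (1.1) equal one or lie outside the unit circle, and $\Lambda_\perp'\Gamma\beta_\perp$ is nonsingular, where $\Gamma=I-\sum_j\Gamma_j$.*

Part (ii) is the usual $I(1)$ condition. All limits are taken with the model held fixed.

Let $W$ be a standard $d$-dimensional Brownian motion, put $F_s=(W_s',1)'$, and define
$$
Q_t=\int_0^tF_sF_s'ds,\qquad M_t=\int_0^tdW_s\,F_s',\qquad J_t=\operatorname{tr}(M_tQ_t^{-1}M_t').
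$$
The law of $J_1$ is Johansen's distribution for the restricted constant model. By Brownian scaling, $s\mapsto J_{e^s}$ is stationary.

**Proposition 1.** *(i) Under Assumption 1 with $r<p$, the data and $W$ can be defined on one probability space so that, for some $c_0>0$,*
$$\max_{n\le t\le n+1}|LR_n(r)-J_t|=O(n^{-c_0})\quad a.s.$$
*(ii) Suppose instead that, from some date onwards, the data follow (1.1) under Assumption 1 with a rank larger than $r$. Then $\liminf_n LR_n(r)/n>0$ a.s.*

Part (i) uses an elementary blocking argument. Strong approximations with polynomial rates for iterated sums are known in much greater generality (Friz and Kifer, 2021).

### 2.2 The tail of the limiting process

Put $\kappa=3N/4$, $f=\lceil d/2\rceil$ and $l=\lfloor d/2\rfloor$. Our constants are Lebesgue integrals over $\xi=(A,D,H,v,y)$, where $A\in\mathbb R^{f\times f}$ is stable, $D\in\mathbb R^{l\times f}$, $H\in\mathbb R^{l\times l}$, $v\in\mathbb R^f$ and $y\in\mathbb R^l$.

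Let $\Phi=(D',A')'$, and define $z$ and $\Sigma_t$ by
$$
\dot z_t=Hz_t+y,\quad z_0=0,\qquad\qquad A\Sigma_t+\Sigma_tA'+tI+vv'=0 .
$$
Let $G_t$ be the Gram matrix of $(z',1)'$ in $L^2[0,t]$, and set
$$
K_t=\int_0^t\|\dot z_s\|^2ds+\operatorname{tr}(\Phi\Sigma_t\Phi'),\qquad
w_t=\frac{\gamma\,|\det A|^{l+1}}{(2\pi)^{N/2}}\,(\det G_t\,\det\Sigma_t)^{d/2}.
$$
Here $\gamma=\prod_{i=1}^l|\mathbb S^{d-i}|/|\mathbb S^{i-1}|$ is the volume of the Grassmannian of $l$-planes in $\mathbb R^d$. Finally,
$$
a_d=2\kappa\int_{K_1\le1}w_1\,d\xi,\qquad b_d=\kappa\int_{K_1\le1}\frac{\dot K_1}{K_1}\,w_1\,d\xi. \tag{2.1}
$$

**Theorem 1.** *For every $d\ge1$, the constants $a_d$ and $b_d$ are positive and finite. As $x\to\infty$,*
$$
P(J_1>x)\sim a_d\,x^{\kappa-1}e^{-x/2}, \tag{2.2}
$$
*and, uniformly over the integers $1\le h\le x^{1/2}$,*
$$
P\Big(\max_{1\le t\le e^h}J_t\ge x\Big)\sim h\,q(x),\qquad\text{where } q(x)=b_d\,x^{\kappa}e^{-x/2}. \tag{2.3}
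$$

Equation (2.2) is (1.2), with $C_d=2^{\kappa-1}\Gamma(\kappa)a_d$. When $d=1$ we have $K_t=|A|(t+v^2)/2$ and $w_1=K_1^{1/2}/(2\pi)$, which gives $a_1=2$ and $b_1=1/2$.

### 2.3 The monitoring scheme

Monitoring starts at time $m$ and ends at time $T\le\infty$. One formula covers all nondecreasing boundaries.

**Theorem 2.** *Let Assumption 1 hold with $r<p$. As $\min(m,g_m)\to\infty$,*
$$
P\big(LR_n(r)\le g_n\text{ for all }m\le n\le T\big)-\exp\Big(-\sum_{n=m}^{T}\frac{q(g_n)}n\Big)\to0,
$$
*uniformly over $m\le T\le\infty$ and over nondecreasing sequences $(g_n)_{n\ge m}$.*

The first consequence is the analogue of the Kolmogorov–Erdős–Feller test.

**Corollary 1.** *Let Assumption 1 hold with $r<p$, and let $g_n\uparrow\infty$. Then $P(LR_n(r)>g_n\text{ infinitely often})$ is zero or one according as*
$$
\sum_n n^{-1}g_n^{\kappa}e^{-g_n/2} \tag{2.4}
$$
*converges or diverges. In particular, $\limsup_n LR_n(r)/\ln\ln n=2$ a.s. Moreover, the boundary $2\ln\ln n+c\ln\ln\ln n$ is a.s. crossed only finitely often if and only if $c>\frac32d(d+1)+2$.*

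The second consequence provides critical values. Part (i) is the counterpart of the theorem of Darling and Erdős (1956), and corresponds to the weight $\eta=1/2$ in Trapani and Whitehouse (2020).

**Corollary 2.** *Let Assumption 1 hold with $r<p$, and let $m\to\infty$.*

*(i) If $T<\infty$ and $L=\ln(T/m)\to\infty$, then for every real $u$,*
$$
P\Big(\max_{m\le n\le T}LR_n(r)\le2\ln L+2\kappa\ln\ln L+2\ln(2^\kappa b_d)+2u\Big)\to\exp(-e^{-u}).
$$

*(ii) For $0<\alpha<1$, let $g_{m,n}$ be the larger root of*
$$q(g)=-\ln(1-\alpha)\,\frac{\ln m}{(\ln n)^2},$$
*and let $\widehat n_m=\inf\{n\ge m:LR_n(r)>g_{m,n}\}$. Then $P(\widehat n_m<\infty)\to\alpha$. Under the alternative in Proposition 1(ii), on the other hand, $\widehat n_m<\infty$ a.s.*

With $r=0$, part (ii) monitors a system without cointegration, for an unlimited time, for the appearance of a cointegrating relation.

## 3 Discussion and extensions

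### 3.1 Strongly consistent selection of the rank

Information criteria for the rank are weakly consistent whenever the penalty diverges and is $o(n)$ (Cheng and Phillips, 2009), and Poskitt (2000) gives a strongly consistent procedure. Corollary 1 locates the exact boundary for strong consistency. Recall that $\Lambda(\beta',\rho)$ has $j(2p+1-j)$ free parameters at rank $j$, and put $LR_n(p)=0$.

**Corollary 3.** *Let Assumption 1 hold.*

*(i) Let $r<p$, $g_n\uparrow\infty$ and $g_n=o(n)$. Then $\min\{j:LR_n(j)\le g_n\}\to r$ a.s. if and only if (2.4) converges.*

*(ii) The minimiser over $0\le j\le p$ of*
$$LR_n(j)+c\,j(2p+1-j)\ln\ln n$$
*converges a.s. to the true rank in every such model if and only if $c>1$.*

The criterion of Hannan and Quinn (1979) has $c=2$. It is therefore strongly consistent for the rank, and its penalty is twice the critical one.

### 3.2 The presence of a linear trend

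Replace $\rho$ by $\rho i$ in (1.1), and add an unrestricted intercept. The statistic now uses $(X_{i-1}',i)'$, and the correction includes a constant. The limiting process is
$$
J_t=\operatorname{tr}(M_tQ_t^{-1}M_t')-\|W_t\|^2/t,\qquad F_s=(W_s',1,s)'.
$$

**Theorem 3.** *In this model, Proposition 1, Theorems 1–2 and Corollaries 1–3 hold with $2\kappa=(d+1)(3d+2)/2$. The threshold for $c$ in Corollary 1 is $2\kappa+2$. The constants are given by (2.1) after the following changes:*

- *$f=\lfloor d/2\rfloor+1$ and $l=d-f$;*
- *$G_t$ is the Gram matrix of $(z_s',1,s)'$;*
- *$\dot z_s$ is replaced by $\dot z_s-z_t/t$ in $K_t$;*
- *$w_t$ is multiplied by $t^{-d/2}|\det A\det H|$.*

For $d=1$ this gives $P(J_1>x)\sim3^{-1/2}x^{3/2}e^{-x/2}$.

## 4 Numerical evidence

Suppose that a tail were exactly proportional to $x^{\nu/2-1}e^{-x/2}$. Its 5% and 1% points would then determine
$$\nu=2+\frac{x_{.01}-x_{.05}-2\ln5}{\ln(x_{.01}/x_{.05})}.$$
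The table applies this formula to the critical values of MacKinnon, Haug and Michelis (1999).

| Model | $d$ | $x_{.05}$ | $x_{.01}$ | implied $\nu$ | $2\kappa$ | $N$ |
|---|---|---|---|---|---|---|
| constant | 1 | 9.165 | 12.761 | 3.1 | 3 | 2 |
| constant | 2 | 20.262 | 25.078 | 9.5 | 9 | 6 |
| constant | 3 | 35.193 | 41.195 | 19.7 | 18 | 12 |
| constant | 4 | 54.079 | 61.267 | 33.8 | 30 | 20 |
| trend | 1 | 12.518 | 16.554 | 4.9 | 5 | 2 |
| trend | 2 | 25.872 | 31.154 | 13.1 | 12 | 6 |
| trend | 3 | 42.915 | 49.363 | 25.1 | 22 | 12 |
| trend | 4 | 63.876 | 71.479 | 41.0 | 35 | 20 |

The implied values are much closer to $2\kappa$ than to $N$. The comparison is only indicative, since the 1% point is not far into the tail when $d$ is large. For $d=1$, our tail formulae evaluated at the two critical values give $0.062$ and $0.012$ with a constant, and $0.049$ and $0.010$ with a trend.

## 5 Conclusions

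We have found the exact tail of Johansen's trace distribution for the restricted constant and restricted trend models, in every dimension. Under Assumption 1, we have used it to obtain the boundary crossing theory of the recursive statistic.

The boundaries are asymptotic, and convergence in extreme value limits of this kind is typically slow. In moderate samples, Proposition 1 also allows a boundary to be calibrated by simulating $J$. We have not treated other deterministic specifications, the maximum eigenvalue statistic, or dependent innovations.

## Appendix A. Technical Lemmas

In this appendix and in the proof of Theorem 1, $T>1$ is a fixed real number and $x$ is large.

For $\theta=(\Pi,\mu)\in\mathbb R^{d\times(d+1)}$, let $P_\theta$ be the law under which
$$dW_t=\theta F_t\,dt+dB_t,\qquad W_0=0,$$
with $B$ a standard Brownian motion. We keep $B$ fixed as $\theta$ varies. Put $Y_t=2\operatorname{tr}(\theta M_t')-\operatorname{tr}(\theta Q_t\theta')$ and $R_t=J_t-Y_t$. Under $P_\theta$, with $M^B_t=\int_0^tdB_sF_s'$,
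$$
Y_t=\int_0^t\|\theta F_s\|^2ds+2\int_0^t(\theta F_s)'dB_s,\qquad R_t=\operatorname{tr}(M_t^BQ_t^{-1}M_t^{B\prime}). \tag{A.1}
$$
For a stopping time $1\le\tau\le T$ and a functional $\varphi\ge0$ of $\theta$ and of the path up to $\tau$, define
$$
\langle\varphi\rangle_\tau=(2\pi)^{-N/2}\int E_\theta\big[(\det Q_\tau)^{d/2}\varphi\big]\,d\theta .
$$

**Lemma A.1.** *We have $\langle\varphi\rangle_\tau=E[e^{J_\tau/2}\varphi]$. On the right, $W$ is a Brownian motion and $\theta=M_\tau Q_\tau^{-1}+\Xi Q_\tau^{-1/2}$, with $\Xi$ an independent standard Gaussian matrix. Under this law, $R_\tau$ is $\chi^2_N$ and independent of $W$, and $\int_0^\tau\|\theta F_s\|^2ds\le2J_\tau+2R_\tau$.*

*Proof.* By Girsanov's theorem, the density of $P_\theta$ up to time $\tau$ is $e^{Y_\tau/2}=e^{J_\tau/2}e^{-R_\tau/2}$. Also $R_\tau=\|(\theta-M_\tau Q_\tau^{-1})Q_\tau^{1/2}\|^2$. Tonelli's theorem gives the identity, and the triangle inequality gives the last claim. ∎

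Let $\widetilde Q_t$ be the Gram matrix in $L^2[0,t]$ of $W$ minus its mean over $[0,t]$. It is nondecreasing in $t$, and $\det Q_t=t\det\widetilde Q_t$. For a constant $c_*$, define
$$
\mathcal G_t=\{(c_*x)^{-1}I\le\widetilde Q_t\le c_*xI\},\qquad
\mathcal A_t=\mathcal G_t\cap\Big\{\int_0^t\|\theta F_s\|^2ds\le8x\Big\}.
$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $\Pi$, and put
$$
\mathcal C=\int_0^1e^{\Pi't}e^{\Pi t}dt,\qquad
\mathcal D=x^{d^2/2}\prod_{i=1}^d(1+\sigma_i)^{-d}\,1\{\sigma_1\le c_1x\}.
$$
If $W^0$ is the solution with $\mu=0$, then $\theta F_t=\Pi W_t^0+e^{\Pi t}\mu$. Completing the square in (A.1) gives
$$
Y_1=Y^0+\|\mathcal C^{1/2}\mu+\eta+\zeta\|^2, \tag{A.2}
$$
where
$$\eta=\mathcal C^{-1/2}\int_0^1e^{\Pi't}\Pi W^0_tdt,\qquad \zeta=\mathcal C^{-1/2}\int_0^1e^{\Pi't}dB_t.$$
The variable $Y^0$ does not depend on $\mu$, and $\zeta$ is standard Gaussian.

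**Lemma A.2.** *The constants $c_*$ and $c_1$ can be chosen so that the following hold.*

*(i) Under Wiener measure, $\mathcal G_t$ holds for all $t\in[1,T]$ with probability at least $1-e^{-x}$.*

*(ii) On $\mathcal A_t$, $1\le t\le T$, we have $(\det Q_t)^{d/2}\le c_0\mathcal D$.*

*(iii) $\det\mathcal C^{-1/2}\le c_0\prod_i(1+\sigma_i)^{1/2}$, and $\|\mathcal C^{-1}\|\le c_0(1+\sigma_1)$.*

*(iv) Fix $B$ and $\Pi$. The set of $\mu$ for which $\mathcal A_t$ holds for some $t\in[1,T]$ has volume at most $c_0x^{d/2}\det\mathcal C^{-1/2}$. The set for which $\mathcal A_1$ holds and $x\le Y_1\le x+1$ has volume at most*
$$
c_0(x+\|\zeta\|^2)^{d/2-1}\det\mathcal C^{-1/2}\quad(d\ge2),\qquad
c_0(1+|x-Y^0|)^{-1/2}\,\mathcal C^{-1/2}\quad(d=1).
$$

*Proof.* (i) The upper bound on $\widetilde Q_T$ follows from the Gaussian tail of $\max_{t\le T}\|W_t\|$. For the lower bound, the cosine expansion gives $\widetilde Q_1=\sum_{j\ge1}(\pi j)^{-2}\zeta_j\zeta_j'$, with independent standard Gaussian vectors $\zeta_j$. The smallest singular value of an $n\times d$ standard Gaussian matrix exceeds $\sqrt n-\sqrt d-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Keep the first $n=\lceil16x\rceil$ terms and take $u=2\sqrt x$.

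(ii) On $\mathcal A_t$ we have $\operatorname{tr}(\Pi\widetilde Q_t\Pi')\le8x$. The lower bound on $\widetilde Q_t$ then gives $\sigma_1\le c_1x$. The upper bound gives $\operatorname{tr}((I+\Pi'\Pi)\widetilde Q_t)\le c_0x$. By the arithmetic–geometric mean inequality, $\det\widetilde Q_t\le c_0x^d/\det(I+\Pi'\Pi)$.

(iii) Let $g_t=e^{\Pi t}\mu$, and suppose that $\mu'\mathcal C\mu=\|g\|_2^2\le1$. If $u_i$ is the $i$-th left singular vector of $\Pi$, then $\|u_i'\dot g\|_2\le\sigma_i$. Hence
$$(u_i'\mu)^2\le\|u_i'g\|_2^2+2\|u_i'g\|_2\|u_i'\dot g\|_2\le1+2\sigma_i.$$
The ellipsoid $\{\mu'\mathcal C\mu\le1\}$ therefore lies in a box with sides $2(1+2\sigma_i)^{1/2}$, which proves both bounds.

(iv) The norm $\|\mathcal C^{1/2}\mu+\eta\|$ is that of the projection of $\theta F$ on $\{e^{\Pi\cdot}\mu:\mu\in\mathbb R^d\}$. On $\mathcal A_t$ it is thus at most $\sqrt{8x}$, which gives the first bound. For the second, (A.2) confines $\mathcal C^{1/2}\mu$ to a spherical shell. The squared radius ranges over $[x-Y^0,x+1-Y^0]$, and the radius is at most $\sqrt{8x}+\|\zeta\|$. ∎

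We now introduce coordinates which separate the two scales. Given $(A,D,H)$ with $A$ invertible, let $\Psi$ be the unique $d\times l$ matrix such that
$$\Phi'\Psi=0,\qquad (I,-DA^{-1})\Psi=H.$$
Put $\Pi_x=(\Psi,\;x\Phi)$.

**Lemma A.3.** *If $\varphi\ge0$ is invariant under orthogonal conjugation, then*
$$
\int\varphi(\Pi)\,d\Pi=\gamma\,x^{f(d+l)}\int\varphi(\Pi_x)\,\varrho_x\,|\det A|^l\,dA\,dD\,dH,
$$
*where $0\le\varrho_x\le1$ and $\varrho_x\to1$. Moreover, the function*
$$
x^{f(d+l)+d/2-\kappa}\,\mathcal D(\Pi_x)\det\mathcal C(\Pi_x)^{-1/2} \tag{A.3}
$$
*has a majorant which does not depend on $x$ and is integrable against $|\det A|^l\,dA\,dD\,dH$. It tends to zero if $A$ has an eigenvalue with positive real part.*

*Proof.* Almost every $\Pi$ determines the $l$-plane spanned by its last $l$ right singular vectors. After rotating this plane to $\mathbb R^l\times\{0\}$, we have $\Pi=(\Psi,x\Phi)$ with $\Phi'\Psi=0$.

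By orthogonal invariance, the Jacobian can be computed at a diagonal $\Pi$. For each pair $i\le f<j$, one entry of $x\Phi$ and one rotation angle move two entries of $\Pi$. Up to signs, the matrix of this map is
$$\begin{pmatrix}1&\sigma_j\\ \sigma_j/\sigma_i&\sigma_i\end{pmatrix}.$$
The other coordinates are unchanged, so the Jacobian is
$$\prod_{i\le f<j}\frac{\sigma_i^2-\sigma_j^2}{\sigma_i}=x^{fl}\det(\Phi'\Phi)^{l/2}\varrho_x,\qquad \varrho_x=\prod_{i\le f<j}\Big(1-\frac{\sigma_j^2}{\sigma_i^2}\Big).$$
We set $\varrho_x=0$ unless all singular values of $x\Phi$ exceed those of $\Psi$. The map $(I,-DA^{-1})$, restricted to the orthogonal complement of the columns of $\Phi$, has Jacobian $\det(\Phi'\Phi)^{1/2}/|\det A|$. Thus $\det(\Phi'\Phi)^{l/2}d\Psi=|\det A|^ldH$, which proves the formula.

Let $s_1\ge\dots\ge s_f$ be the singular values of $\Phi$, and $s_{f+1}\ge\dots\ge s_d$ those of $\Psi$. Since $\kappa=N/2+fl+f/2$, Lemma A.2(iii) bounds (A.3) by
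$$
c_0\,1\{s_1\le c_1\}\prod_{i\le f}s_i^{1/2-d}\prod_{i>f}(1+s_i)^{1/2-d}.
$$
Under $\det(\Phi'\Phi)^{l/2}d\Phi\,d\Psi$, the singular values have density at most $c_0\prod_is_i^{2(d-i)}$. The combined exponent of $s_i$ is therefore
$$d-2i+\tfrac12. \tag{A.4}$$
It is at least $-1/2$ for $i\le f$, and at most $-3/2$ for $i>f$. The majorant is thus integrable.

Finally, if $A$ has an eigenvalue with positive real part, then $\Pi_x$ has one with real part of order $x$. One eigenvalue of $\mathcal C$ is then exponentially large, while the others are at least $c_0/x$. ∎

The matrix $\Pi_x/x$ is an analytic perturbation, in $1/x$, of $(0,\Phi)$. This limit is conjugate to $\operatorname{diag}(0,A)$. Hence there are matrices $\mathcal S_x$ with
$$
\mathcal S_x^{-1}\Pi_x\mathcal S_x=\operatorname{diag}(H_x,xA_x),\qquad
\mathcal S_x\to\begin{pmatrix}I&DA^{-1}\\0&I\end{pmatrix},\qquad A_x\to A .
$$
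First-order perturbation theory gives $H_x\to(I,-DA^{-1})\Psi=H$. For stable $A$, we parametrise the intercept by
$$
\mu=\mathcal S_x\begin{pmatrix}x^{1/2}y\\xA_xv\end{pmatrix},\qquad d\mu=(1+o(1))\,x^{f+l/2}|\det A|\,dy\,dv. \tag{A.5}
$$

**Lemma A.4.** *Fix $\xi$ with $G_1$ nonsingular, which holds for almost every $\xi$. Under $P_\theta$, uniformly in $1\le t\le T$,*
$$
x^{f-l}\det Q_t\overset{P}{\to}\det G_t\det\Sigma_t,\qquad Y_t/x\overset{P}{\to}K_t,\qquad R_t=O_P(1).
$$

*Proof.* Write $W=\mathcal S_x(Z',(U-v)')'$, and split $\mathcal S_x^{-1}B$ into blocks $B^1$ and $B^2$. Then
$$
dZ=(H_xZ+x^{1/2}y)\,dt+dB^1,\quad Z_0=0,\qquad\qquad dU=xA_xU\,dt+dB^2,\quad U_0=v,
$$
and $\operatorname{Var}(B_1^2)\to I$. Clearly $x^{-1/2}Z\to z$ uniformly, in probability.

Since $A$ is stable, $E\|U_t\|^2\le c_0(e^{-c_1xt}+1/x)$. Put $V_t=x\int_0^tUU'ds$. Itô's formula gives
$$
U_tU_t'-vv'=A_xV_t+V_tA_x'+t\operatorname{Var}(B_1^2)+o_P(1),
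$$
so $V_t\to\Sigma_t$ for every $t>0$.

Next, $x\int_0^tU\,ds=A_x^{-1}(U_t-v-B_t^2)=O_P(1)$. Therefore $x^{1/2}\int_0^tUg\,ds\to0$ for step functions $g$. As $x^{1/2}U$ is bounded in mean square on $[0,T]$, the same holds for continuous $g$.

It follows that the Gram matrix of $(x^{-1/2}Z',1,x^{1/2}U')'$ converges to $\operatorname{diag}(G_t,\Sigma_t)$. By monotonicity in $t$, the convergence is uniform on $[1,T]$. This proves the first claim, because $\det\mathcal S_x\to1$.

Finally,
$$
x^{-1/2}\theta F=\mathcal S_x\begin{pmatrix}H_xx^{-1/2}Z+y\\A_xx^{1/2}U\end{pmatrix}.
$$
Hence $x^{-1}\int_0^t\|\theta F\|^2ds\to K_t$. The martingales in (A.1), written in the normalised regressors, have brackets which are $O_P(1)$. The other two claims follow. ∎

Let $J_{u,t}$ be defined as $J_t$, with all integrals taken over $[u,t]$. Since $F$ contains a constant, $J_{u,t}$ depends only on the increments of $W$ on $[u,t]$.

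**Lemma A.5.** *If $u\le x^{-11}$, then $P(\max_{1\le t\le e}|J_{u,t}-J_t|>1/x)\le c_0e^{-x}$.*

*Proof.* We use Lemma A.2(i) and the exponential martingale inequality. Outside an event of probability $c_0e^{-x}$, for $1\le t\le e$,
$$
\max_{s\le e}\|W_s\|\le c_0x^{1/2},\quad\|Q_t^{-1}\|\le c_0x^2,\quad\|M_t\|\le c_0x,\quad\|Q_u\|\le c_0ux,\quad\|M_u\|\le c_0u^{1/2}x. \tag{A.6}
$$
The statistic $J_{u,t}$ replaces $(M_t,Q_t)$ by $(M_t-M_u,Q_t-Q_u)$. This changes $J_t$ by at most $c_0(u^{1/2}x^4+ux^7)$. ∎

## Appendix B. Proofs

### Proof of Theorem 1

We repeatedly use the identity
$$f(d+l)+f+l/2+(l-f)d/2=\kappa.$$
Together with Lemmas A.3 and A.4 and equation (A.5), it shows the following. For stable $A$, the measure $x^{-\kappa}(2\pi)^{-N/2}(\det Q_t)^{d/2}d\theta$ becomes $(w_t+o_P(1))\,d\xi$. All the events used below are rotation invariant, as Lemma A.3 requires.

**Step 1: scaling.** Direct substitution gives two rules.

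- The map $(A,D,y)\mapsto(cA,cD,c^{1/2}y)$ multiplies $K_t$ by $c$, and the measure $w_t\,d\xi$ by $c^\kappa$.
- The map $\xi\mapsto\xi^t=(tA,tD,tH,t^{-1/2}v,t^{1/2}y)$ satisfies $K_s(\xi^t)=K_{st}(\xi)$, and it carries $w_t\,d\xi$ to $w_1\,d\xi$.

By the first rule, the image of $w_1d\xi$ under $K_1$ has density $\frac12a_dc^{\kappa-1}$. In particular, with $\delta_0$ the Dirac measure,
$$
\int w_1\,\delta_0(K_1-1)\,d\xi=a_d/2. \tag{B.1}
$$
The function $K_t$ is strictly increasing. Let $t(c)$ solve $K_t=c$, and put
$$\mathcal I=\int w_{t(1)}1\{K_1<1<K_T\}\,d\xi.$$
Replacing the level $1$ by $c$ multiplies this integral by $c^\kappa$. Integrating against $dc/c$ over $(0,1)$, and then using the second rule, we obtain
$$
\frac{\mathcal I}\kappa=\int_1^T\!\!\int_{K_t\le1}\frac{\dot K_t}{K_t}\,w_t\,d\xi\,dt=\frac{b_d\ln T}\kappa .
$$

**Step 2: the first crossing.** Let $\tau=\inf\{t\ge1:J_t\ge x\}$ and $\mathcal E=\{1<\tau\le T\}$. On $\mathcal E$ we have $J_\tau=x$. Lemma A.1, applied at $\tau\wedge T$, and Lemma A.2(i) give
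$$
e^{x/2}P(\mathcal E)=\langle1_{\mathcal E}\rangle_\tau,\qquad
\langle1_{\mathcal E}1_{\mathcal A_\tau^c}\rangle_\tau\le e^{-x/2}+\langle1_{\mathcal E}\rangle_\tau\,P(\chi^2_N>x).
$$
By Lemma A.4, for almost every $\xi$ we have $P_\theta(\mathcal E)\to1\{K_1<1<K_T\}$. When this limit is one, $\tau\to t(1)$ in probability. Fatou's lemma yields $\liminf x^{-\kappa}\langle1_{\mathcal E}\rangle_\tau\ge\mathcal I$.

For the upper bound we may insert $\mathcal A_\tau$. Fix $(A,D,H)$ with $A$ stable. By Lemma A.2(ii), $x^{f-l}\det Q_\tau$ is bounded on $\mathcal A_\tau$. This event also implies
$$(\mu'\mathcal C\mu)^{1/2}\le\sqrt{8x}+\|\Pi W^0\|_2.$$
The Gaussian norm $x^{-1/2}\|\Pi W^0\|_2$ has bounded second moment, and hence bounded moments of all orders. The form $x^{-1}\mu'\mathcal C\mu$ converges to
$$
y'\Big(\int_0^1e^{H's}e^{Hs}ds\Big)y+v'\Big(\int_0^\infty e^{A's}\Phi'\Phi e^{As}ds\Big)v, \tag{B.2}
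$$
which is positive definite. Hence $P_\theta(\mathcal A_\tau)\le c_0(1+\|v\|+\|y\|)^{-d-1}$, and the reverse Fatou lemma applies in $(v,y)$.

By Lemmas A.2(iv) and A.3, it also applies in $(A,D,H)$, and matrices $A$ which are not stable contribute nothing. The same lemmas give
$$\langle1_{\mathcal E}1_{\mathcal A_\tau}\rangle_\tau\le c_0x^\kappa,\qquad\langle1_{\mathcal A_1}\rangle_1\le c_0x^\kappa. \tag{B.3}$$
We conclude that $0<b_d<\infty$ and
$$
P(1<\tau\le T)\sim q(x)\ln T. \tag{B.4}
$$

**Step 3: a local limit for $Y_1$.** Define the measures
$$\nu(du)=e^{u/2}P(J_1\in du),\qquad \bar\nu(du)=\langle1\{Y_1\in du\}\rangle_1.$$
We show that, for fixed $0<\delta\le1$,
$$
\bar\nu([x,x+\delta])\sim\tfrac12a_d\,\delta\,x^{\kappa-1}. \tag{B.5}
$$

We first remove the complement of $\mathcal A_1$. By Lemmas A.1 and A.2(i) and (B.3),
$$\nu([0,x])P(\chi^2_N\le x)\le\langle1_{\mathcal A_1}\rangle_1+e^{-x/2}\le c_0x^\kappa.$$
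Hence $P(J_1>x)\le c_0x^\kappa e^{-x/2}$. Now use Lemma A.1 on the event $x\le Y_1\le x+\delta$.

- The part with $R_1>x/2$ contributes at most $c_0e^{x/2}E[J_1^{N/2};J_1>3x/2]$.
- On the remaining part, $\mathcal A_1$ can fail only if $\mathcal G_1$ fails. This contributes at most $c_0e^{3x/4}e^{-x}$.

Both bounds are exponentially small.

Next fix $(A,D,H)$ with $A$ stable. The variable $Y_1/x$, and the entries of the normalised Gram matrix in Lemma A.4, are polynomials of degree at most two in $(v,y)$. Their coefficients therefore converge in probability. The limit $K_1$ equals a constant $K^0$ plus the form (B.2), and $K^0\ne1$ for almost every $(A,D,H)$. Polar coordinates then give
$$
x\int(x^{f-l}\det Q_1)^{d/2}\,1\{x\le Y_1\le x+\delta\}\,dv\,dy
\overset{P}{\to}\delta\int(\det G_1\det\Sigma_1)^{d/2}\,\delta_0(K_1-1)\,dv\,dy .
$$
Fatou's lemma and (B.1) give the lower bound in (B.5).

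Let $d\ge2$, and insert $\mathcal A_1$. By Lemma A.2(ii) and (iv), the normalised integral over $\mu$ is at most $c_0(1+\|\zeta\|^2/x)^{d/2-1}$ times (A.3). The first factor is uniformly integrable. Lemma A.3 and the reverse Fatou lemma thus give the upper bound in (B.5), and show that $0<a_d<\infty$.

For $d=1$ the domination needs a separate argument. Write $\Pi=-\lambda$. By Lemma A.2, the contribution of $\lambda$ to $x^{-1/2}\bar\nu([x,x+\delta])$, on $\mathcal A_1$, is at most
$$
c_0(1+|\lambda|)^{-1}\mathcal C^{-1/2}\,E(1+|x-Y^0|)^{-1/2},\qquad|\lambda|\le c_1x .
$$
The integral over $\lambda\le1$ tends to zero by dominated convergence. For $\lambda\ge1$, the factor before the expectation is $O(\lambda^{-1/2})$. In this range $\eta$ and $\lambda^{1/2}W^0_1$ are centred Gaussian with bounded variance. Itô's formula for $(W^0)^2$ then gives
$$
Y^0=\lambda/2-\lambda\int_0^1W^0dB+O_{L^2}(1). \tag{B.6}
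$$
So $Y^0$ has mean $\lambda/2+O(1)$ and variance $O(\lambda)$, and the variance is of exact order $\lambda$ for large $\lambda$. By Chebyshev's inequality,
$$
E(1+|x-Y^0|)^{-1/2}\le c_0|2x-\lambda|^{-1/2}+c_0x|2x-\lambda|^{-2}.
$$
We distinguish three ranges.

- On $|\lambda-2x|\ge\varepsilon x$, we obtain the integrable majorant $c_0(\lambda/x)^{-1/2}$ in the variable $\lambda/x$. Uniform integrability also holds: $x^{1/2}(1+|x-Y^0|)^{-1/2}$ is bounded outside an event of probability $O(1/x)$, on which it is at most $x^{1/2}$.
- The range $Lx^{1/2}\le|\lambda-2x|\le\varepsilon x$ contributes at most $c_0(\varepsilon^{1/2}+1/L)$.
- The range $|\lambda-2x|\le Lx^{1/2}$ contributes $o(1)$. Indeed, a Gaussian polynomial of degree two with variance $s^2$ lies in any given unit interval with probability at most $c_0s^{-1/2}$ (Carbery and Wright, 2001). So the expectation above tends to zero uniformly in this range.

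Letting $\varepsilon\to0$ and $L\to\infty$ proves (B.5) for $d=1$.

**Step 4: proof of (2.2).** Let $p_N$ be the $\chi^2_N$ density. By Lemma A.1, $\bar\nu$ has density $u\mapsto\int p_N(s-u)\,\nu(ds)$. Therefore
$$\nu([x,x+1])\le c_0\bar\nu([x-1,x])\le c_0x^{\kappa-1}.$$
The shifted measures $\nu_x=x^{1-\kappa}\nu(x+\cdot)$ thus satisfy $\nu_x([s,s+1])\le c_0(1+|s|)^{\kappa-1}$ for all real $s$.

Let $\nu_\infty$ be any vague limit point. By (B.5), $\int p_N(s-u)\,\nu_\infty(ds)=a_d/2$ for almost every $u$. Since $N$ is even, $(1+2\partial)^{N/2}p_N=\delta_0$. Applying $(1-2\partial_u)^{N/2}$ to the last equation shows that $\nu_\infty$ is $a_d/2$ times Lebesgue measure. Hence
$$
x^{1-\kappa}e^{x/2}P(J_1>x)=\int_{(0,\infty)}e^{-s/2}\nu_x(ds)\to a_d .
$$

**Step 5: proof of (2.3).** The upper bound follows from (2.2), (B.4) with $T=e$, stationarity and the union bound.

For the lower bound, put $t_0=\exp(-x^{1/2})$ and
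$$\mathcal E_0=\{J_t<x\text{ on }[t_0,1],\ \tau\le e\}.$$
The copies of $\mathcal E_0$ obtained by multiplying time by $1,e,\dots,e^{h-1}$ are disjoint and equally likely. It is thus enough to prove $\liminf P(\mathcal E_0)/q(x)\ge1$. By the Fatou argument of Step 2, this follows if
$$P_\theta\Big(\max_{t_0\le t\le1}J_t<x\Big)\to1\qquad\text{whenever }K_1<1.$$

By (A.1) and the proof of Lemma A.4, $\max_{t\le1}Y_t\le x(K_1+o_P(1))$. To bound $R_t$, let $\varepsilon=t_0^4$ and let $M^{B,i}$ be a row of $M^B$. Averaging exponential martingales over a Gaussian parameter shows that
$$
\det(I+Q_t/\varepsilon)^{-1/2}\exp\big(\tfrac12M_t^{B,i}(Q_t+\varepsilon I)^{-1}M_t^{B,i\prime}\big)
$$
is a nonnegative supermartingale starting from one. So, on the event $Q_{t_0}\ge\varepsilon I$,
$$\max_{t_0\le t\le1}R_t\le2d\ln\det(I+Q_1/\varepsilon)+O_P(1)=O_P(x^{1/2}).$$
Under Wiener measure this event has probability tending to one, by scaling. The same holds under $P_\theta$, since the Kullback–Leibler divergence between the two laws on $[0,t_0]$ is $O(x^2t_0)\to0$. ∎

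### Proof of Proposition 1

Write $\widetilde O(n^a)$ for a quantity which is a.s. $O(n^{a+\varepsilon})$ for every $\varepsilon>0$. A martingale with second moment $O(n^{2a})$, $a>0$, is $\widetilde O(n^a)$, by Doob's inequality and the Borel–Cantelli lemma.

*The regressors.* Let
$$e_i=(\Lambda_\perp'\Omega\Lambda_\perp)^{-1/2}\Lambda_\perp'\epsilon_i,\qquad S_i=e_1+\dots+e_i.$$
Let $V_i$ stack $\beta'X_i+\rho$ and $\Delta X_i,\dots,\Delta X_{i-k+2}$. Under Assumption 1, $V_i=\mathbb AV_{i-1}+\mathbb B\epsilon_i$, where $\mathbb A$ has spectral radius below one and the stationary variance is positive definite (Johansen, 1995, Chapter 4).

Summing (1.1) shows that $\Lambda_\perp'(X_i-\sum_j\Gamma_jX_{i-j})$ is an invertible affine function of $S_i$. The matrix $(\beta,\Gamma'\Lambda_\perp)$ is nonsingular. The unrestricted regressors therefore span exactly the same space as $(V_{i-1},S_{i-1},1)$.

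*The stochastic integral.* We can construct $W$ so that $\|S_n-W_t\|=O(n^{1/2-c_1})$ a.s., uniformly in $t\in[n,n+1]$ (Einmahl, 1987). Fix an integer $a>2/c_1$. In $\sum_{i\le n}e_iS_{i-1}'$ and in $\int_0^tdW\,W'$, freeze the integrand at the last preceding point of the grid $\{j^a:j\ge0\}$.

The two errors are martingales with second moment $O(n^{2-1/a})$. The two frozen sums have $O(n^{1/a})$ terms, and corresponding terms differ by $\widetilde O(n^{1-c_1})$. Thus
$$\sum_{i\le n}e_iS_{i-1}'-\int_0^tdW\,W'=O(n^{1-c_0})\quad\text{a.s.}$$

Put $F_i^n=(S_i'/n,\,n^{-1/2})'$. It follows that $\sum F^n_{i-1}F^{n\prime}_{i-1}$ and $\sum e_iF^{n\prime}_{i-1}$ differ by $O(n^{-c_0})$ from the correspondingly normalised $Q_t$ and $M_t$. The normalised $Q_t$, its inverse, and the normalised $M_t$ are all $\widetilde O(1)$. This follows from scaling, (A.6) with $x=2\ln n$, and the Borel–Cantelli lemma. Hence, with $P_F$ the projection on $(S_{i-1},1)_{i\le n}$,
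$$
\operatorname{tr}(e'P_Fe)=J_t+O(n^{-c_0})\quad\text{a.s.} \tag{B.7}
$$

*The stationary regressors.* By the ergodic theorem, $n^{-1}\sum V_{i-1}V_{i-1}'$ has a positive definite limit. The martingale bound gives $\sum V_{i-1}\epsilon_i'=\widetilde O(n^{1/2})$ and $\sum F_{i-1}^n\epsilon_i'=\widetilde O(1)$. Summation by parts in $(I-\mathbb A)V_{i-1}=\mathbb B\epsilon_i-\Delta V_i$ gives $\sum F^n_{i-1}V_{i-1}'=\widetilde O(1)$.

The normalised Gram matrix of all the regressors is thus block diagonal up to $\widetilde O(n^{-1/2})$. Also, by the Marcinkiewicz–Zygmund law, the unrestricted residual variance is $\widehat\Omega=\Omega+O(n^{-c_0})$.

*The eigenvalues.* The numbers $n\widehat\lambda_j/(1-\widehat\lambda_j)$ are the eigenvalues of $\widehat\Omega^{-1}(C_1+C_2)$. Here $C_1$ is the sum of squares explained by $\beta'X_{i-1}+\rho$, given the lagged differences. The matrix $C_2$ is the further sum of squares explained by $(S_{i-1},1)$.

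By the previous paragraph, $C_2=\epsilon'P_F\epsilon+\widetilde O(n^{-1/2})=\widetilde O(1)$. Further, $C_1=n\widehat\Lambda\widehat\Sigma\widehat\Lambda'$, where $\widehat\Lambda=\Lambda+\widetilde O(n^{-1/2})$ and $\widehat\Sigma$ has a positive definite limit. Thus $C_1$ has rank $r$, and its nonzero eigenvalues are of order $n$.

Up to $O(\|C_2\|^2/n)$, the $d$ smallest eigenvalues are then those of the compression of $\widehat\Omega^{-1/2}C_2\widehat\Omega^{-1/2}$ to the kernel of $\widehat\Omega^{-1/2}C_1\widehat\Omega^{-1/2}$. Consequently,
$$
LR_n(r)=\operatorname{tr}\big[(\widehat\Lambda_\perp'\widehat\Omega\widehat\Lambda_\perp)^{-1}\widehat\Lambda_\perp'C_2\widehat\Lambda_\perp\big]+\widetilde O(n^{-1})
=\operatorname{tr}(e'P_Fe)+O(n^{-c_0}).
$$
With (B.7), this proves (i).

For (ii), form $V_i$ and $C_1$ with the parameters which hold after the change. The finitely many earlier observations do not affect the limits of $\widehat\Lambda$ and $\widehat\Sigma$, and $\widehat\Omega$ stays bounded. Thus $\widehat\Omega^{-1}(C_1+C_2)$ has at least $r+1$ eigenvalues exceeding $c_0n$, and $\widehat\lambda_{r+1}$ is bounded away from zero. ∎

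### Proof of Theorem 2

Let $\phi\ge x_0$ be nondecreasing on an interval, possibly unbounded, and let $\mathcal J=\int q(\phi(s))\,ds$. We first show that, uniformly in $\phi$ and in the interval,
$$
P\big(J_{e^s}<\phi(s)\text{ for all }s\big)-e^{-\mathcal J}\to0\quad\text{as }x_0\to\infty. \tag{B.8}
$$
We may assume $\mathcal J\le L$ for a fixed $L$. Otherwise, shortening the interval until $\mathcal J=L$ shows that both terms are at most $e^{-L}+o(1)$, and $L$ is arbitrary.

Fix $0<\delta<1$, and put $x_j=x_0+j\delta$ and $h_j=\lfloor x_j^{1/2}/2\rfloor$. Cut each interval $\{s:x_j\le\phi(s)<x_{j+1}\}$ into blocks of length $h_j$ and one shorter remainder. By (2.3), the remainders contribute at most $c_0\sum_jh_jq(x_j)=o(1)$, both to the crossing probability and to $\mathcal J$. The sum of $h_jq(x_j)$ over all full blocks is at most $c_0L$.

In a block starting at $s$, discard the first $n_j=\lceil11\ln x_j\rceil$ units. On the rest, replace $J_t$ by $J_{e^s,t}$. Consider the event that a crossing occurs in a discarded piece, or that some replacement changes $J_t$ by more than $1/x_j$. By (2.3) and Lemma A.5, its probability is at most
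$$
c_0\sum_{\text{blocks}}\big(n_jq(x_j)+h_je^{-x_j}\big)=o(1).
$$

The maxima of the replaced processes are independent across blocks. Again by (2.3) and Lemma A.5, each exceeds a level in $[x_j-\delta,x_j+2\delta]$ with probability $h_jq(x_j)e^{O(\delta)}$, and these probabilities are uniformly small. The probability in (B.8) therefore lies between $\exp(-\mathcal Je^{c_0\delta})-o(1)$ and $\exp(-\mathcal Je^{-c_0\delta})+o(1)$. Letting $\delta\to0$ proves (B.8).

Now apply (B.8) to $\phi(s)=g_{\lfloor e^s\rfloor}\pm\delta$ on $[\ln m,\ln(T+1))$. In both cases, $\mathcal J=e^{O(\delta)}\sum_{n=m}^Tq(g_n)/n$ for large $m$ and $g_m$. By Proposition 1(i),
$$P\Big(\sup_{n\ge m}\max_{n\le t\le n+1}|LR_n(r)-J_t|\ge\delta\Big)\to0.$$
Letting $\delta\to0$ completes the proof. ∎

### Proofs of Corollaries 1–3

For Corollary 1, take $T=\infty$ in Theorem 2. As $m\to\infty$, the probability of a crossing after time $m$ decreases to the probability of infinitely many crossings. The limit is zero if (2.4) converges, and one otherwise. For the particular boundary, the terms of (2.4) are of order $(\ln\ln n)^{\kappa-c/2}/(n\ln n)$.

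In Corollary 2, the sum in Theorem 2 tends to $e^{-u}$ in part (i), and to $-\ln(1-\alpha)$ in part (ii). The last claim follows from Proposition 1(ii), since $g_{m,n}=O(\ln\ln n)$.

In Corollary 3, Proposition 1(ii) eventually excludes every rank below $r$. Part (i) then follows from Corollary 1. For part (ii), moving from rank $j$ to $j+1$ raises the penalty by $2c(p-j)\ln\ln n\ge2c\ln\ln n$. If $c>1$, this eventually exceeds $LR_n(r)$, so larger ranks are excluded. If $c\le1$ and $r=p-1$, Corollary 1 shows that rank $p$ is preferred infinitely often. ∎

### Proof of Theorem 3

We give the changes to the preceding proofs. A tilde over a function now denotes subtraction of its mean over the interval in question.

*(a) Change of measure.* Apply the proof of Lemma A.1 with the regressors $(W',1,s)'$. This leaves an additional factor $\exp(-\|W_\tau\|^2/2\tau)$ under the integral.

If $W$ has law $P_\theta$, with $\theta=(\Pi,\mu)$, then $W_s+cs$ has drift parameters $(\Pi,\mu+c,-\Pi c)$. The Jacobian of $(\mu,c)\mapsto(\mu+c,-\Pi c)$ is $|\det\Pi|$. Neither $J_t$ nor $\det Q_t$ depends on $c$, and integrating the additional factor over $c$ gives $(2\pi/\tau)^{d/2}$.

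Write $\theta F$ for $\Pi W+\mu$, and replace it by $\widetilde{\theta F}$ in $Y_t$ and $\mathcal A_t$. Define $\widetilde Q_t$ from the linearly detrended path. None of the functionals used above then depends on $c$. For them, Lemma A.1 holds with the extra weight $\tau^{-d/2}|\det\Pi|$ in $\langle\cdot\rangle_\tau$.

The variable $R_\tau=J_\tau-Y_\tau$ is still $\chi^2_N$, because demeaning removes $d$ of the $N+d$ Gaussian coordinates. Under $P_\theta$, it is bounded by the expression for $R_\tau$ in (A.1).

*(b) Localisation.* Detrending removes one of the $n$ Gaussian vectors in the proof of Lemma A.2(i), so parts (i) and (ii) are unchanged. Define $\mathcal C$, $\eta$ and $\zeta$ from the demeaned matrix function $e^{\Pi t}$. Then (A.2) and part (iv) are also unchanged. Part (iii) becomes
$$
|\det\Pi|\det\mathcal C^{-1/2}\le c_0\prod_i(1+\sigma_i)^{3/2}. \tag{B.9}
$$

To prove this, let $g$ be the demeaned function $e^{\Pi t}\mu$, and suppose $\|g\|_2\le1$. Then $\dot g=\Pi g+g_1-g_0$. Integrating against $t(1-t)$ gives $|u_i'(g_1-g_0)|\le c_0(1+\sigma_i)$, and hence $\|u_i'\dot g\|_2\le c_0(1+\sigma_i)$. As in Lemma A.2(iii), $g_0$ and $g_1$ lie in a box with axes $u_i$ and sides $c_0(1+\sigma_i)^{1/2}$.

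Now $\Pi\mu=\Pi g_0+g_1-g_0$. Multiplication by $(I+\Pi\Pi')^{-1/2}$ sends the first term into a contraction of the box, and the other two into a fixed ball. The box can be covered by $c_0\prod_i(1+\sigma_i)^{1/2}$ unit balls. The possible values of $\Pi\mu$ therefore fill a volume of at most $c_0\prod_i(1+\sigma_i)^{3/2}$, which is (B.9).

The same argument gives $\|\Pi\mu\|\le c_0(1+\sigma_1)^{3/2}$. This polynomial bound is what is needed to discard unstable $A$ in Lemma A.3.

*(c) The two scales.* By (B.9), the exponent (A.4) becomes $d-2i+3/2$. It is at least $-1/2$ for $i\le f$, and at most $-3/2$ for $i>f$, when $f=\lfloor d/2\rfloor+1$. Since $|\det\Pi_x|\sim x^f|\det A\det H|$, the power of $x$ is now
$$\kappa=N/2+fl+3f/2=(d+1)(3d+2)/4.$$

In Lemma A.4, the regressor $s$ joins the slow block. The mean of the drift over $[0,t]$ is $(W_t-B_t)/t$, which equals $x^{1/2}(z_t',0)'/t+o_P(x^{1/2})$. This gives the stated $K_t$ and $w_t$. They obey both scaling rules of Step 1. The modified form (B.2) is positive definite when $H$ is invertible.

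Steps 2–4 now apply as before. For $d=1$, demeaning changes (B.6) only by $O_{L^2}(1)$. The extra factor $\lambda$ from (B.9) is at most $c_1x$, and is absorbed by the extra power of $x$ in $x^\kappa$.

In Step 5, demeaning adds to the martingale term of $Y_t$ at most $2\|\theta F\|_2\|B_t\|t^{-1/2}$. This is $o_P(x)$ uniformly on $[t_0,1]$, by the law of the iterated logarithm. In Lemma A.5, the term $\|W_t\|^2/t$ changes by $O(u^{1/2}x)$ outside an event of probability $c_0e^{-x}$.

*(d) The data.* In Proposition 1, let $V_i$ contain $\beta'X_i+\rho(i+1)$, and centre it at its stationary mean. Add the coordinate $i/n^{3/2}$ to $F_i^n$. The regressors span $(V_{i-1},S_{i-1},1,i)$, and the same martingale and summation by parts bounds hold.

The constant is now part of the correction, so $P_F$ is replaced by $P_F$ minus the projection on constants. This produces the term $-\|W_t\|^2/t$. The proofs of Theorem 2 and of the corollaries are unchanged. ∎
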